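# Interactive Encoding and Decoding Based on Black-Box Sequential Codes: The Tradeoff Between Redundancy and Decoding Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactive encoding and decoding (IED) converts a classical lossless code, which needs the side information at both terminals, into a two-way scheme which needs it at the decoder only. The known general conversions decode by exhaustive search. This paper determines how much decoding complexity a conversion requires when the classical code is sequential and is used as a black box, through queries for its next-symbol probabilities. The source is binary with block length $n$, and the terminals share randomness. It is first shown that, for every sequential code and every individual sequence pair, the expected total rate can be brought within $\epsilon+o(1)$ of the rate of the code with an expected $2^{O(1/\epsilon^2)}$ queries and word operations per symbol. For fixed $\epsilon$, a variant of polynomial complexity uses on average $1+\epsilon$ times the code length plus $O(\log n)$ bits. A matching converse to the first result is then proved for all black-box schemes, with any number of rounds: with $B$ queries per symbol, $2\le B\le 2^{\sqrt n}$, the minimax redundancy is $\Theta(1/\sqrt{\log B})$. Finally, stop feedback is shown to be insufficient. For every one-way or stop-feedback black-box scheme making polynomially many queries, some sequential source of entropy $O(\log^2 n)$ requires $0.99n$ bits, whereas the proposed scheme uses $O(\log^2 n)$.

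## Index Terms

Decoding complexity, distributed source coding, interactive encoding and decoding, query complexity, rateless Slepian-Wolf coding, redundancy, sequential probability assignment.

# I. Introduction

Suppose that an encoder holds $x^n$, a decoder holds side information $y^n$, and the two exchange bits until the decoder knows $x^n$. Bits in both directions are counted. Yang and He [2] proved that any classical code $\mathcal C_n$ designed for side information at both terminals can be converted into such an IED scheme with essentially the same rate on every pair $(x^n,y^n)$. Related incremental schemes appear in [4]–[8].

The problem posed by Meng and Yang [1] is to make universal IED computationally feasible. Encoding had been made efficient in [3]. In [1], the conversion was carried out with low-density parity-check (LDPC) codes and syndrome accumulation. However, the theorems of [1] assume a decoder that minimizes the code length over an entire coset, and belief propagation was evaluated by simulation on memoryless pairs. The universal compressors of [9] likewise have efficient encoders only.

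Efficient decoders are known for sources with special structure. Examples are polar codes for memoryless and hidden Markov sources [10], [11] and document exchange under edit distance [12]. Sequential decoding uses only next-symbol probabilities, but at a fixed rate its expected computation per symbol is bounded only above a cutoff rate [13]–[15]. Experiments with a sender that transmits only hashes of text are reported in [23]. To our knowledge, the complexity of a general conversion has remained undetermined.

In this paper we determine it for sequential codes, that is, arithmetic codes driven by next-symbol probabilities, when the scheme uses the code only by querying these probabilities. Let $\ell$ be the ideal code length of $x^n$ given $y^n$. With shared randomness, we show that

- an expected $\ell+\epsilon n+O(\log n)$ bits suffice, with expected complexity $2^{O(1/\epsilon^2)}n$;
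- for fixed $\epsilon$, an expected $(1+\epsilon)\ell+O(\log n)$ bits suffice, with expected complexity $n^{O(1/\epsilon^2)}$, however small $\ell$ is;
- for small $\epsilon$ and $n\ge\epsilon^{-3}$, every black-box scheme needs $2^{\Omega(1/\epsilon^2)}n$ queries to achieve $\ell+\epsilon n$ bits on some sequential source; and
- a black-box scheme whose decoder can only say "continue" or "stop", as in [1], needs $2^{\Omega(n/\log n)}$ queries to save one percent of the bits on some source of arbitrarily small constant entropy rate.

By the last statement, no choice of parity-check matrices or black-box decoding algorithm makes the architecture of [1] efficient for all sequential codes.

The exponent $1/\epsilon^2$ has a simple explanation. A decoder that examines $B$ continuations can look about $\log B$ bits ahead, and it does not know how many syndromes this stretch requires. If syndromes arrive $c$ at a time, it spends about $(\log B)/c$ bits on feedback and overshoots by about $c$ bits. The best choice loses $\sqrt{\log B}$ bits per stretch.

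Our main work is to prove that no other strategy does better. The decoder may carry a list without ever deciding, and the encoder may mix distant symbols. Moreover, acknowledgments cost one bit each while carrying almost no information, so an information cost argument does not account for them.

Several ingredients are borrowed. The balance between feedback and overshoot is that of [2], [6], [7]. Exhaustive decoding of short blocks goes back to concatenation [16], hashing of dyadic intervals is standard in file synchronization [12], [17], and the correction of wrong decisions by rewinding follows [18], [19]. The first statement above is a fairly direct combination of these ideas. The second needs a new rule under which syndromes of a failed attempt remain useful. In the converse, Lemma 2(a) is a guessing bound in the spirit of [15], and one step uses relative entropy as in [21]. A square root of similar origin governs the capacity of noisy interactive communication [20].

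Section II fixes the model. Section III constructs the schemes, and Section IV states their performance. Section V presents the lower bounds, and Section VI concludes. The proofs are in the appendices.

# II. Preliminaries and Convention

Logarithms are to base 2, and $a^+=\max\{a,0\}$. We write $x$ for $x^n\in\{0,1\}^n$, and $u\preceq v$ if $u$ is a prefix of $v$. When a string is divided into words, $x_{\le i}$ denotes its first $i$ words. Constants in $O(\cdot)$ are absolute unless a parameter is declared fixed.

A *sequential model* $Q$ assigns a distribution $Q(\cdot|u)$ on $\{0,1\}$ to each binary string $u$ of length less than $n$. Its code length function is
$$\ell_Q(x)=-\sum_{i=1}^n\log Q(x_i|x^{i-1}).$$
A sequential code with side information specifies one model for each $y^n$. The dependence on $y^n$ is arbitrary, so we suppress $y^n$ and regard $Q$ as the decoder's input.

In a *black-box IED scheme*, the encoder is given $x$. The decoder may make *queries*, each of which returns $Q(\cdot|u)$ for a string $u$ of its choice. The shared randomness and the bits exchanged so far determine who sends the next bit, or that the exchange is over. The decoder then outputs $\hat x$. Let $N_f$ and $N_b$ be the numbers of forward and backward bits, and let $N=N_f+N_b$. Applied to a sequential code, the conversions in [1]–[3] are black-box schemes, since they use the code only to evaluate code lengths.

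In upper bounds, *complexity* counts queries, arithmetic operations on probabilities, and operations on words of $O(\log(n/\delta))$ bits, at both terminals. Here $\delta$ is the error probability. Each query after the first extends an earlier one by one symbol, so the state of the model can be updated incrementally. In lower bounds, only queries are counted.

# III. Interactive Encoding and Decoding Based on Nested Syndromes

## A. Intervals and Syndromes

Fix integers $16\le c\le\sqrt n$ and $0\le d\le\lceil\log n\rceil$. Divide $x$ into *words* of $c^2$ bits, and group the words into $\rho=\lceil n/(c^22^d)\rceil$ *frames* of $2^d$ words. The last frame is padded with zeros, to which the model assigns probability one. For a word $a$, put
$$\tilde Q(a|u)=(1-2^{-d-1})\,Q(a|u)+2^{-d-1}2^{-c^2},$$
and let $\lambda(\cdot|\cdot)=-\log\tilde Q(\cdot|\cdot)$, extended additively to strings of words. We call $\lambda$ the *cost*. Every word costs at most $c^2+d+1$. Since $-\log(1-\theta)\le2\theta$ for $\theta\le1/2$,
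$$\lambda(x)\le\min\{\ell_Q(x)+\rho,\ \rho2^d(c^2+d+1)\}.\tag{3.1}$$

An *interval* is a frame, or a set of words obtained from a frame by repeated halving. Each interval $I$ has its own sequence of independent, uniformly random parity checks on the bits $x_I$. Their values are the *syndromes* of $I$. The interval also has a counter $m_I$. It is *used* if $m_I>0$, and *full* if it has more than one word and $m_I=c$.

Syndromes of a full interval are retained while the scheme works inside it. They are applied as soon as they suffice to decode the rest of the interval.

## B. Interactive Encoding and Decoding Schemes

A *test* of a string held by the decoder tells both terminals whether that string is a prefix of $x$. Algorithm 1 assumes exact tests, each charged $c+1$ bits.

---

**Algorithm 1** IED with exact tests

Start with $p=0$, the empty string $u$, and all counters zero. Repeat the following *step* until $p$ equals the number of words, and then output $u$.

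1. Let $I$ be the largest non-full interval containing word $p+1$. The encoder sends the next $c$ syndromes of $I$, or $3c$ syndromes if $m_I=0$. Increase $m_I$ by one.
2. Let $I_0\supset\dots\supset I_j=I$ be the intervals containing $I$. Let $e_k$ be the index of the last word of $I_k$, and put $C_k=c(m_{I_k}+\dots+m_{I_j})$. If $C_0>2c^2(d+1)$, halt.
3. The decoder lists the *candidates* of each level $k\le j$. These are the strings of $e_k$ words which begin with $u_{\le p}$, whose words after the $p$-th cost at most $C_k$ in total, and which agree with all received syndromes of $I_k,\dots,I_j$.
4. While some candidate $z$ that has never been rejected properly extends $u$, the decoder sends 1 and $z_{\le e}$ is tested. Here $e$ is the least $e_k$ exceeding the number of words in $u$. If the test is passed, set $u\leftarrow z_{\le e}$. Otherwise reject $z$. When no such $z$ remains, the decoder sends 0.
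5. If some candidate is a prefix of $u$, let $k$ be the least level of such a candidate. The decoder sends $j-k+1$ in unary, $I_k$ is *closed*, and $p\leftarrow e_k$. Otherwise the decoder sends the number 0 in unary.

---

To implement a test, let $\xi$ be a shared uniform element of a binary field of size $(n/\delta)^{O(1)}$, and let $\phi(z)=\sum_iz_i\xi^i$, summed over the bits of $z$. The encoder sends $c$ fresh random parities of $\phi(x_{\le e})$. The decoder replies whether they agree with those of $\phi(z_{\le e})$. A true prefix always passes, but a false one may pass too.

To correct such errors, cut the run of Algorithm 1 into *segments*. Regard a batch of syndromes, a test, and any other single bit as indivisible moves. A segment ends as soon as it has at least $c^2$ bits or the algorithm stops. Thus it has at most $2c^2$ bits and at most $c$ tests. Append $r=\lceil K\log(n/\delta)/c\rceil$ empty segments to the run, where $K$ is a large constant.

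---

**Algorithm 2** IED scheme $\mathcal I_n(c,d,\delta)$

Both terminals keep a stack of executed segments and repeat the following *iteration*.

1. Test the current $u$.
2. If it passes, execute the next segment. Otherwise undo the last segment, restoring the entire state of Algorithm 1.
3. If the $r$-th empty segment has been executed, output $u$ and stop.

The scheme aborts after $\Lambda=\lceil(n/\delta)^K\rceil$ iterations.

---

# IV. Performance of the Proposed Schemes

## A. Performance for Individual Sequences

The following lemma is proved in Appendix A.

**Lemma 1.** *With exact tests, Algorithm 1 outputs $x$ after $t=O(\lambda(x)/c+\rho)$ steps, where $t$ does not depend on the parity checks. It exchanges*
$$N_0\le\lambda(x)+O\big(\lambda(x)/c+c\rho+c\Phi\big)\tag{4.1}$$
*bits, where $\Phi$ is the number of distinct candidates that are not prefixes of $x$. Moreover, $\mathbb E\Phi\le2^{-c}t$.*

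The next theorem and its corollaries are proved in Appendix B.

**Theorem 1.** *Let $16\le c\le\sqrt n$ and $2^{-n}\le\delta\le1/2$. For every sequential model $Q$ and every $x$, the scheme $\mathcal I_n(c,d,\delta)$ has error probability at most $\delta$. Furthermore:*

*(i) If $d=0$, its expected complexity is $2^{O(c^2)}n$, and*
$$\mathbb E\,(N-\ell_Q(x))^+=O\Big(\frac nc+\log\frac n\delta\Big).$$

*(ii) If $d=\lceil\log n\rceil$, its expected complexity is $n^{O(c^2)}$, and*
$$\mathbb E\,(N-\ell_Q(x))^+=O\Big(\frac{\ell_Q(x)}c+c+\log\frac n\delta\Big).$$

## B. Performance for Stationary, Ergodic Sources and for Automata

The first corollary attains the rate of [1, Theorem 2] without exhaustive decoding. In both corollaries, the complexity includes the evaluation of the model.

**Corollary 1.** *Fix a finite side information alphabet and a function $f(n)\to\infty$. There are IED schemes with shared randomness, error probability at most $n^{-2}$, and expected complexity $O(nf(n))$ such that, for every stationary, ergodic pair $(X,Y)$ with binary $X$,*
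$$\limsup_{n\to\infty}N/n\le\mathrm H(X|Y)\quad\text{with probability one.}$$

**Corollary 2.** *Fix $\epsilon>0$. Suppose that the decoder holds a nondeterministic finite automaton, and that $x$ belongs to the set $\mathcal S$ of $n$-bit strings it accepts. With shared randomness, $x$ can be conveyed with error probability at most $1/n$ and $\mathbb EN\le(1+\epsilon)\log|\mathcal S|+O(\log n)$, in expected time polynomial in $n$ and the size of the automaton.*

For example, $\mathcal S$ may be an edit distance ball of any radius around $y^n$.

# V. Lower Bounds on Decoding Complexity

## A. Arbitrary Interaction

**Theorem 2.** *There is a constant $\kappa\in(0,1/2)$ with the following property. Let $B\ge2$ and $\kappa n\ge2(\log B)^{3/2}$. For every black-box IED scheme there is a sequential model $Q$ such that, for $X$ drawn from $Q$,*
$$\Pr\Big\{\hat X=X,\ \text{at most }Bn\text{ queries are made},\ N\le\ell_Q(X)+\frac{\kappa n}{\sqrt{\log B}}\Big\}\le2^{-\kappa n/(\log B)^{3/2}}.$$

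Define the *minimax redundancy* $\mathcal R_n(B)$ as the infimum of all $\epsilon\ge0$ for which some black-box scheme makes at most $Bn$ queries and satisfies
$$\Pr\{\hat x=x,\ N\le\ell_Q(x)+\epsilon n\}\ge2/3\quad\text{for all }Q\text{ and }x.$$

**Corollary 3.** *For all sufficiently large $n$, uniformly in $2\le B\le2^{\sqrt n}$,*
$$\mathcal R_n(B)=\Theta\big(1/\sqrt{\log B}\big).$$

The lower bound is Theorem 2. For the upper bound, take $\delta=1/9$ and $c=\Theta(\sqrt{\log B})$ in Theorem 1(i), and apply Markov's inequality to the excess length and to the number of queries. If $B$ is below a constant, send $x$ uncoded.

Theorem 2 rests on a probability bound for the following game. Let $g$ be a large integer and $L=2g^2$. Consider the tree whose nodes are strings of at most $g$ words of $L$ bits. Each non-root node $v$ has a *label* $\omega(v)\in\{0,\dots,g-1\}$. Let $\nu$ be the distribution on labels proportional to $2^{-gj}$, and put
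$$w(j)=\frac1{g\nu(j)},\qquad W(v)=\prod_{u\preceq v,\ u\ne\text{root}}w(\omega(u)).$$
Then $\log w(j)-gj$ is constant, $1/g\le w\le2^{g^2}$, and $\mathbb E_\nu w=1$.

Under the *null law* $P_0$, the labels are independent with law $\nu$, and $X$ is an independent leaf with an arbitrary law $\mu_0$. The *planted law* $P$ has density $W(X)$ with respect to $P_0$. Under $P$, the leaf $X$ still has law $\mu_0$. Given $X$, the labels are independent, those on its path are uniform, and the others have law $\nu$. Write $J_i=\omega(X_{\le i})$.

In round $t$, a randomized encoder that knows $X$ sends a message $a_t$ of any finite length. A deterministic decoder then makes node queries and replies with one bit $b_t$. A query at $v$ returns the labels of the children of all $u\preceq v$.

Let $\alpha_t(x)$ be the probability that the encoder, holding $x$ and receiving $b_1,\dots,b_{t-1}$, sends $a_1,\dots,a_t$. Put
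$$\bar\alpha_t=\sum_x\mu_0(x)\alpha_t(x),\qquad\mu_t(v)=\frac1{\bar\alpha_t}\sum_{x\succeq v}\mu_0(x)\alpha_t(x),\qquad D_t(v)=\log\big(\mu_t(v)W(v)\big).$$
Under $P_0$, given all labels and the messages through $a_t$, the leaf $X$ has law $\mu_t$.

A *hit* is a query at the leaf $X$. If the first hit is the $q$-th query and occurs in round $\tau$, define the *surplus* $\Sigma=D_\tau(X)$. It measures the excess of the information sent about $X$ over its code length.

**Lemma 2.** *Let $R=\lfloor2^{-12}g^2\rfloor$, and let $g$ exceed an absolute constant. For every $\mu_0$ and all strategies:*

*(a) $P\{\text{hit},\ \Sigma+2\log q\le-r\}\le2^{1-r}$ for all $r\ge0$.*

*(b) $P\{\text{hit},\ \tau\le R,\ q\le2^R,\ \Sigma\le R\}\le2^{-g/2}$.*

Thus crossing $2g^3$ source bits with fewer than $2^R$ queries costs about $g^2$ bits, in feedback or in surplus. Lemma 2 is proved in Appendix C and Theorem 2 in Appendix D. A remark there extends the bound to encoders that may also query the code.

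## B. One-Way and Stop-Feedback Schemes

Say that a scheme has *at most $F$ feedback patterns* if, for each value of the randomness, the string of all bits sent by the decoder takes at most $F$ values. One-way codes have $F=1$. The schemes of [1] have $F\le n+1$. The next theorem is proved in Appendix E.

**Theorem 3.** *There is a constant $K_1$ with the following property. Let $0<\gamma<1$ and $T,F\ge1$, and suppose that*
$$H_0=K_1\gamma^{-2}\log(2F)\log(2nTF)\le n.$$
*For every black-box scheme with at most $F$ feedback patterns, there is a sequential model $Q$ of entropy at most $H_0$ such that, for $X$ drawn from $Q$,*
$$\Pr\{\hat X=X,\ \text{at most }T\text{ queries are made},\ N\le(1-\gamma)n\}\le1/10.$$

For fixed $\gamma$ and polynomial $T$ and $F$, we have $H_0=O(\log^2n)$. On the same source, Theorem 1(ii) gives $\mathbb EN=O(\log^2n)$ with polynomial expected complexity.

# VI. Conclusion

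Given shared randomness, every sequential code can be converted into an IED scheme with redundancy $\epsilon$ and linear expected complexity. For black-box conversions, $2^{\Theta(1/\epsilon^2)}$ queries per symbol are necessary and sufficient, and stop feedback does not suffice. The lower bounds concern worst-case models and do not restrict decoders that exploit the structure of a particular source. The constants are large, and the schemes use many rounds. We have not determined the constant in Corollary 3, or whether the exponent in Theorem 1(ii) is optimal.

# Appendix A
## Proof of Lemma 1

In a given step, let $\lambda_k$ be the cost of words $p+1,\dots,e_k$ of $x$. With exact tests, $u$ is always a prefix of $x$. Hence $x_{\le e_k}$ is a candidate of level $k$ if and only if $\lambda_k\le C_k$. Such a candidate is never rejected, so after line 4 it is a prefix of $u$. Therefore line 5 closes $I_k$ for the least $k$ with $\lambda_k\le C_k$, if there is one. In particular, the evolution of $p$ and the counters does not depend on the parity checks.

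We claim that after line 1,
$$\lambda_k\ge C_k-c\qquad(0\le k\le j).\tag{A.1}$$
This is trivial for an interval used for the first time. Since line 1 adds $c$ to each $C_k$, it remains to show that $\lambda_k>C_k$ for the intervals carried over from the preceding step. If that step closed nothing, this is immediate. If it closed $I_k$, then for $i<k$ the new values satisfy
$$\lambda_i-\lambda_k>C_i-C_k>0.$$
This proves (A.1). It also shows that $e_i>e_k$, so a closed interval is a frame or the left half of a full interval.

If $I_j$ is a single word, (A.1) gives $C_j\le c^2+d+1+c$. Hence $C_0\le2c^2(d+1)$ always, and line 2 never halts. As the counters are bounded, the algorithm terminates, with output $x$.

There are at most $t/c$ full intervals. Thus there are at most $\rho+t/c$ closings, and $U\le\rho+2t/c$ used intervals. Summed over all closings, the quantities $C_k$ give $ct$ and the quantities $\lambda_k$ give $\lambda(x)$. By (A.1),
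$$ct\le\lambda(x)+c\rho+t,\tag{A.2}$$
which bounds $t$.

The syndromes take $ct+2cU$ bits. Each passed test moves the end of $u$ to the end of a new used interval, and each failed test rejects a new false candidate. So there are at most $U+\Phi$ tests, each taking $c+2$ bits with its request. The remaining feedback takes at most $2t+U$ bits. Together with (A.2), this gives (4.1).

Finally, consider a false candidate $z$ of level $k$. Let $I_i$ be the smallest of $I_k,\dots,I_j$ containing its first wrong word.

If $i=j$, then $z$ is one of at most $2^{C_k}$ strings meeting the cost constraint. Each of them differs from $x$ on all of $I_k,\dots,I_j$, and so matches the syndromes with probability $2^{-C_k-2c(j-k+1)}$. Summing over $k$ gives an expected number at most $2^{1-2c}$ per step.

If $i<j$, then $I_{i+1}$ is the left half of $I_i$, and $z$ agrees with $x$ up to the midpoint of $I_i$. By (A.1), the rest of $z$ costs at most
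$$C_k-\lambda_{i+1}\le c^2(i-k+1)+c.$$
The set of strings with these properties depends only on the pair $(I_k,I_i)$, and not on the step. Each of them matches the syndromes of the full intervals $I_k,\dots,I_i$ with probability $2^{-(c^2+2c)(i-k+1)}$. Summing over $k$ gives an expected number at most $2^{1-c}$ per full interval.

Hence $\mathbb E\Phi\le2^{1-2c}t+2^{1-c}t/c\le2^{-c}t$. ∎

# Appendix B
## Proofs of Theorem 1 and Corollaries 1 and 2

*Proof of Theorem 1:* First suppose that each test of a false prefix is passed independently with probability $2^{-c}$. Fix the parity checks of the intervals. The run with exact tests then has $S\le N_0/c^2+1$ nonempty segments.

Call an iteration *bad* if a false prefix passes a test in it. Given the past, this has probability at most $\zeta=(c+1)2^{-c}$. Note that $2\zeta\le2^{-c/2}$ and $c^2\zeta=O(1)$.

Let $h$ count the segments on the stack from the first one containing a wrong test result onward, with $h=0$ if there is none. The string $u$ is false exactly when $h>0$. A bad iteration increases $h$ by one. Any other iteration decreases $h$ by one if $h>0$, and otherwise adds a correct segment that is never removed.

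With $b$ bad iterations, there are therefore at most $S+r+2b$ iterations in all. Hence $\mathbb Eb\le\zeta(S+r+2\mathbb Eb)$, which gives $\mathbb Eb\le2\zeta(S+r)$. Also
$$N\le N_0+(c+1)(S+r+2b)+2c^2b.\tag{B.1}$$
Averaging over the parity checks and using Lemma 1, we obtain
$$\mathbb E(N-\lambda(x))^+=O\big(\lambda(x)/c+c\rho+\log(n/\delta)\big).$$
Both length bounds follow from (3.1). In case (i), $\lambda(x)=O(n)$ and $c\rho=O(n/c)$. In case (ii), $\rho=1$.

A wrong output requires $h$ to reach $r+1$. While $h>0$, the process $(2\zeta)^{-h}$ is a supermartingale, because $\zeta/(2\zeta)+2\zeta\le1$. An excursion starting at $h=1$ thus reaches $r+1$ with probability at most $(2\zeta)^r$. There are at most $b$ excursions, and $\mathbb E(S+r)=n^{O(1)}$. For large $K$, a wrong output and an abort therefore each have probability at most $\delta/4$.

The candidates are listed by a search pruned at cost $C_0$. It visits at most $2^{C_0}$ strings at each of at most $2^d$ depths, and expands each with fewer than $2^{c^2}$ queries. By line 2, this takes $2^{O(c^2(d+1))}$ operations, even after a wrong test result. The same bound covers the rejected candidates of the current frame, the syndromes, the incremental updates of $\phi$, and the records needed to undo a segment. Multiplying by the expected number of iterations gives expected complexity $2^{O(c^2(d+1))}n$.

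It remains to treat the actual tests. If two values of $\phi$ differ, fresh parities agree with probability exactly $2^{-c}$. The actual run can thus be coupled with the run just analyzed until a false tested string has the same value of $\phi$ as the true prefix. The strings tested in the analyzed run are independent of $\xi$, and there are at most $(c+1)\Lambda$ of them. A nonzero polynomial has no more roots than its degree, so a field of size $(n/\delta)^{O(1)}$ makes the coupling fail with probability at most $\Lambda^{-2}$. Since a run has at most $\Lambda$ iterations, all the stated bounds hold. ∎

*Proof of Corollary 1:* Take $d=0$ and $\delta=n^{-2}$. Let $c\to\infty$ so slowly that $c^2\le\frac12\log n$ and the factor $2^{O(c^2)}$ is $O(f(n))$.

Now $\Phi$ is a sum, over frames, of independent variables in $[0,2^{c^2}]$. By the Chernoff bound, $\Phi\le2\mathbb E\Phi+2^{c^2+1}\ln n$ except with probability $n^{-2}$. For an integer $\beta\ge8\zeta(S+r)$, the event $b\ge\beta$ requires $\beta$ bad iterations among the first $S+r+2\beta$. Its probability is at most
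$$\binom{S+r+2\beta}{\beta}\zeta^\beta\le2^{-\beta}.$$
By (4.1) and (B.1), $N\le\ell_Q(x)+O(n/c)$ except with probability $O(n^{-2})$.

Let $Q$ be the uniform mixture, over $1\le k\le c$, of the add-one estimators of $x_i$ in the context $(x_{i-k}^{i-1},y_{i-k}^{i+k})$, padded arbitrarily at the ends. For each fixed $k$, $\ell_Q/n$ exceeds the corresponding empirical conditional entropy by at most $o(1)$. By the ergodic theorem,
$$\limsup\ell_Q(X^n)/n\le\mathrm H(X_0|X_{-k}^{-1},Y_{-k}^k)$$
with probability one. The right side decreases to $\mathrm H(X|Y)$ as $k\to\infty$. The Borel–Cantelli lemma finishes the proof. ∎

*Proof of Corollary 2:* By [22], the number of strings of a given length accepted by a nondeterministic automaton can be estimated within a factor $1\pm\theta$, with probability at least $3/4$, in time polynomial in the length, the size of the automaton, and $1/\theta$. Taking medians, the decoder can compute and store, for any $u$, an estimate $\hat S(u)$ of the number of strings in $\mathcal S$ extending $u$. It is accurate within $1\pm1/n$ except with probability $n^{-3}$.

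Let $Q(a|u)$ be proportional to $\hat S(ua)$, or uniform if both estimates vanish, and mix it with the uniform distribution with weight $1/n$. Then always $\ell_Q(x)\le n\log(2n)$. If the $2n$ estimates along $x$ are accurate, the product telescopes and $\ell_Q(x)\le\log|\mathcal S|+O(1)$. Apply Theorem 1(ii) with $c=O(1/\epsilon)$. ∎

# Appendix C
## Proof of Lemma 2

For (a), let the $i$-th query be at a leaf $v$ in round $t$. For any $\theta>0$,
$$P\{v=X,\ 2^{D_t(v)}\le\theta\}=\mathbb E_0\big[\mu_t(v)W(v)\mathbf 1\{2^{D_t(v)}\le\theta\}\big]\le\theta.$$
Take $\theta=2^{-r}/i^2$ and sum over $i$.

For (b), we may assume that there are exactly $R$ rounds and at most $2^R$ queries. The proof has four steps.

### Step 1: Replacing the queries by a fixed exploration rule

Place an *explorer* beside the decoder. Initially only the root is *seen*, no node is *open*, $Z_0=1$, and $M_0=0$. After $a_t$ arrives, the explorer repeatedly opens every seen node $v$ with
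$$D_t(v)\ge M_{t-1}-2R.\tag{C.1}$$
The children of an opened node become seen, and their labels are read. When no more nodes can be opened, let $v_t(x)$ be the deepest seen prefix of $x$, and put
$$Z_t=\sum_x\mu_t(x)W(v_t(x)),\qquad M_t=\lfloor\log Z_t\rfloor.$$

Let $\omega'$ be an independent null labeling. In the *modified game*, the decoder's first request for the labels of the children of $u$ is answered from $\omega$ if $u$ is open, and from $\omega'$ otherwise. Later requests receive the same answer. A query at $v$ is *stray* if some non-open $u\preceq v$ satisfies $u\preceq X$.

Until the first stray query, this game coincides with a third game in which requests at nodes $u\preceq X$ are always answered from $\omega$. In the third game, condition on $X$ and $J=(J_1,\dots,J_g)$. For $u$ off the path, the choice between the two labelings is settled when $u$ is first opened or requested. At that moment neither set of child labels has been read, and both have the null law. Hence $X$, $J$, the messages, and the queries have the same joint law in the third game as in the original one. It therefore suffices to bound, in the modified game, the probability of a stray query and the probability of the event in (b) without one.

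Fix $\omega'$. Let $\pi_t=(a_s,b_s,M_s)_{s\le t}$, and let $\mathcal F_t$ be generated by $\pi_t$ and the labels seen through round $t$. The queries of round $t$ are $\mathcal F_t$-measurable. Under $P_0$ and given $\mathcal F_t$, the unseen labels have the null law and are independent of $X\sim\mu_t$. Thus $Z_t$ is the density of $P$ with respect to $P_0$ on $\mathcal F_t$, and
$$P\{X=x\mid\mathcal F_t\}=\frac{\mu_t(x)W(v_t(x))}{Z_t},\qquad\mathbb E_P\frac{Z_s}{Z_t}=1\quad(s\le t).\tag{C.2}$$

For a given query, let $u$ be the first non-open node on its path, if there is one. This node is seen and violates (C.1). The query is stray exactly when $u\preceq X$, which has conditional probability
$$2^{D_t(u)}/Z_t\le2^{-2R}Z_{t-1}/Z_t.$$
So a stray query occurs with probability at most $R2^{-R}$.

Similarly, (C.2) shows that with probability at most $R2^{-R}$ the decoder queries $X$ in a round $t$ in which $X$ is seen and $D_t(X)<M_t-2R$. Outside these two events, the event in (b) implies
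$$\tau\le R,\qquad X\text{ is open by round }\tau,\qquad M_\tau\le3R.\tag{C.3}$$

### Step 2: Two typical properties

Write $D_t^i=D_t(X_{\le i})$. Except with probability $g^{O(1)}2^{-g}$,
$$M_s\le M_t+g\quad\text{for }0\le s\le t\le R,\tag{C.4}$$
$$D_t^i\le M_t+g\quad\text{whenever }X_{\le i}\text{ is seen by round }t.\tag{C.5}$$
The first follows from (C.2) and Markov's inequality. For the second, a violation at a node $v$ implies $Z_t<2^{D_t(v)+1-g}$. For fixed $i$ and $t$, its probability is therefore at most
$$2^{1-g}\,\mathbb E_0\sum_{v\text{ of depth }i}\mu_t(v)W(v)=2^{1-g}\,\mathbb E_0W(X_{\le i})=2^{1-g}.$$

### Step 3: Which labels can influence the replies

Given $\pi_t$, let $\mathcal B_t$ be the set of labelings that produce the replies $(b_s,M_s)_{s\le t}$ in response to $a_1,\dots,a_t$. For a leaf $x$ and a label vector $j$, define
$$\beta_t^i=P_0\{\omega\in\mathcal B_t\mid\omega(x_{\le1})=j_1,\dots,\omega(x_{\le i})=j_i\}.$$
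Then $\beta_0^i=1$, and
$$P_0(\pi_t)=\bar\alpha_t\beta_t^0,\qquad P(x,j,\pi_t)=\mu_0(x)\,g^{-g}\alpha_t(x)\,\beta_t^g.\tag{C.6}$$

Call index $i$, or the labeled node $x_{\le i}$, *exposed* at time $t$ if $\beta_t^i>(1+1/g)\beta_t^{i-1}$.

By (C.1), whether $x_{\le i}$ is seen by round $t$ is determined by $\pi_{t-1}$, $a_t$, $x$, and $j_1,\dots,j_{i-1}$. If it is not seen, changing its label does not affect membership in $\mathcal B_t$, so $\beta_t^i=\beta_t^{i-1}$. Hence every exposed node is seen.

We claim that, except with probability $g^{O(1)}2^{-g}$,
$$\text{for each }t,\text{ the largest index }i\text{ exposed at time }t,\text{ if any, satisfies }D_t^i\ge M_t-g.\tag{C.7}$$

Since $|M_t|\le g^3$, there are at most $(4g^3+2)^R$ sequences of replies. For each of them, the values $\bar\alpha_t$ sum to one over the encoder's messages. As $P\le2^{g^3}P_0$, we get
$$P\{\beta_t^0<e^{-g^4}\}\le2^{g^3}(4g^3+2)^Re^{-g^4}\le2^{-g}.$$

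Now fix $\pi_t$ with $\beta_t^0\ge e^{-g^4}$, and let $P'$ be the null law of $\omega$ conditioned on $\mathcal B_t$. Let $p_v$ be the law of $\omega(v)$ under $P'$ given the labels of its proper ancestors. For $v=x_{\le i}$, we have $p_v(j_i)/\nu(j_i)=\beta_t^i/\beta_t^{i-1}$. The chain rule in breadth-first order and convexity give, in nats,
$$g^4\ge\ln(1/\beta_t^0)\ge\sum_v\mathbb E'\,\mathrm D(p_v\|\nu).$$
Relative entropy dominates the squared Hellinger sum, so
$$\mathrm D(p_v\|\nu)\ge\sum_jp_v(j)\Big(1-\sqrt{\nu(j)/p_v(j)}\Big)^2\ge\frac{p_v\{j:\ p_v(j)>(1+1/g)\nu(j)\}}{16g^2}.$$
Thus the expected number of exposed nodes in the whole tree under $P'$ is at most $16g^6$.

Suppose that $i$ is the largest exposed index, with $X_{\le i}=v$ and labels $j_{\le i}$. Then $\beta_t^g\le e\beta_t^i$. Sum (C.6) over the remaining words and labels, and use $g^{-i}=W(v)\prod_{k\le i}\nu(j_k)$. The probability of this situation together with $\pi_t$ is at most
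$$e\,\bar\alpha_t\mu_t(v)g^{-i}\beta_t^i=e\,P_0(\pi_t)\,2^{D_t(v)}\,P'\{\text{the path to }v\text{ has labels }j_{\le i}\}.$$
Summing over the exposed labeled nodes with $D_t(v)<M_t-g$ gives at most $16eg^62^{M_t-g}P_0(\pi_t)$. Since $Z_t\ge2^{M_t}$, we have $2^{M_t}P_0(\pi_t)\le P(\pi_t)$. Summing over $\pi_t$ and $t$ proves the claim.

### Step 4: Counting the successful runs

Consider an outcome satisfying (C.3), (C.4), (C.5), and (C.7). Let $f_t$ be the largest index exposed at any time up to $t$, or zero if there is none. Let $t_1<\dots<t_m\le\tau$ be the times at which $f_t$ increases, and let $i_l=f_{t_l}$. Put $t_0=i_0=0$. By (C.5) and (C.7), $|D_{t_l}^{i_l}-M_{t_l}|\le g$. Define
$$k_l=\Big\lfloor\frac{D_{t_l}^{i_l}-M_{t_l-1}}g\Big\rfloor+2.\tag{C.8}$$
By (C.4), $0\le k_l\le(M_{t_l}-M_{t_{l-1}})/g+4$. Consequently
$$\sum_lk_l\le3R/g+1+4m\le5g.$$

Call $(\tau,(t_l,i_l,k_l)_{l\le m})$ the *type* of the outcome. For a given $m$, the number of types is at most
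$$R\cdot\frac{R^m}{m!}\cdot2^g\cdot2^{6g}.\tag{C.9}$$

Fix a type, which fixes the sequence $f_t$. Define an auxiliary law $\tilde P$ on $(X,J,\pi_\tau)$. The pair $(X,J)$ and the encoder behave as under $P$, but the reply in round $t$ is drawn with probability $\beta_t^{f_t}/\beta_{t-1}^{f_t}$. This is a probability distribution on replies, and it may be chosen arbitrarily if the denominator vanishes. On outcomes of the given type, (C.6) yields
$$\frac P{\tilde P}=\frac{\beta_\tau^g}{\beta_\tau^{f_\tau}}\prod_{t=1}^\tau\frac{\beta_{t-1}^{f_t}}{\beta_{t-1}^{f_{t-1}}}\le\Big(1+\frac1g\Big)^g\le e.\tag{C.10}$$
Indeed, each index $i$ contributes exactly one factor $\beta_s^i/\beta_s^{i-1}$, at a time $s$ when it is not exposed.

Under $\tilde P$, the reply in round $t$ uses only $J_1,\dots,J_{f_t}$. We may therefore draw the labels with $i_{l-1}<i\le i_l$, in order, just after $a_{t_l}$, and those with $i>i_m$ after round $\tau$. Let $t(i)$ be the round in which $J_i$ is drawn. When drawn, $J_i$ is uniform and independent of the past. The type constrains it in one of two ways.

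- If $i=i_l$, then $D_{t_l}^i-M_{t_l-1}$ equals $gJ_i$ plus a quantity already determined. By (C.8), at most one value of $J_i$ is allowed.
- Otherwise $X_{\le i}$ is open by round $t(i)$. This holds because it is a proper ancestor of the seen node $X_{\le i_l}$, or by (C.3). Put
$$\Psi_i=\max\{D_s^i-M_{s-1}:\ s\le t(i),\ X_{\le i}\text{ is seen by round }s\}.$$
This too equals $gJ_i$ plus a quantity already determined. By (C.1), $\Psi_i\ge-2R$. By (C.3)–(C.5), $\Psi_i\le3R+3g$. At most $5R/g+4\le\eta g$ values of $J_i$ are allowed, where $\eta=6\cdot2^{-12}$.

By (C.10), the type has $P$-probability at most $e\,g^{-m}\eta^{g-m}$. By (C.9), all types together have probability at most
$$eR\,(2^7\eta)^g\sum_{m\ge0}\frac1{m!}\Big(\frac R{g\eta}\Big)^m\le eR\,\big(2^7\eta\,e^{1/6}\big)^g\le eR\,4^{-g}.$$
Adding the exceptional probabilities from Steps 1–3 proves (b) for large $g$. ∎

# Appendix D
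## Proof of Theorem 2

Let $g$ be the least integer above a large absolute constant for which $R\ge48\log B$. Then $g=O(\sqrt{\log B})$. Put $s=\lfloor n/(2g^3)\rfloor$ and $n'=2g^3s$. For small $\kappa$, the hypothesis gives $s\ge2$. The last $n-n'$ source bits are fixed to zero and ignored.

Extend the tree of Section V to depth $sg$, so that a leaf $X=(X^1,\dots,X^s)$ consists of $s$ *sections* of $g$ words. Define $P_0$, $P$, and $W$ as before, with $X$ uniform, and put $\ell'(x)=n'-\log W(x)$. A labeling defines the model
$$Q_\omega(v|u)=\frac{w(\omega(v))}{2^LV_u},\qquad V_u=2^{-L}\sum_{v\text{ a child of }u}w(\omega(v)).$$
A query to $Q_\omega$ can be answered by one node query. Also $\ell_{Q_\omega}\le2n$, so we may abort the scheme after $3n$ bits or $Bn$ queries.

Fix the randomness of the scheme. Postpone each query until the decoder next has to send a bit or produce its output, and let it finally query its output. We first work under $P$.

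**Phases.** Phase $k$ ends with the first query extending $(X^1,\dots,X^k)$. That query also begins phase $k+1$. Let $\sigma_k$ be the number of bits exchanged by then. For a partial transcript $\pi$, let $A(\pi)$ be the set of source strings consistent with the encoder's bits in it.

Condition on $X^{<k}$, on all labels other than those of proper descendants of $X^{<k}$, and on the history up to the query that begins phase $k$. No label of such a descendant has yet been returned. Thus $X^{\ge k}$ is uniform on the completions consistent with the transcript, and the labels below $X^{<k}$ have the planted law along it.

Until phase $k$ ends, all labels returned from beyond section $k$ are off the true path. They can be supplied by an independent null labeling, which we fix. Hence phase $k$ is an instance of the game of Lemma 2, up to its first hit. The later sections of $X$ serve as the encoder's randomness.

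Let $\tau_k,q_k,\Sigma_k$ be the variables of this game, and let $\Pi_{\le\sigma}$ denote the first $\sigma$ bits of the transcript. The value of $\mu_\tau$ at the true leaf is
$$\mu^{(k)}=\frac{|\{x\in A(\Pi_{\le\sigma_k}):x^{\le k}=X^{\le k}\}|}{|\{x\in A(\Pi_{\le\sigma_k}):x^{<k}=X^{<k}\}|}.$$
If decoding is correct, all phases end, and
$$\sum_k\Sigma_k=\log\prod_k\mu^{(k)}+n'-\ell'(X),\qquad\sum_k\tau_k\le N_b+s,\qquad\sum_kq_k\le Bn+1+s.\tag{D.1}$$

**Three bounds.** Put $G_k=\Sigma_k+3\log q_k+\tau_k$. If $G_k\le R/2$, then either $\Sigma_k+2\log q_k\le-R/2$ or the event in Lemma 2(b) occurs. So a hit with $G_k\le R/2$ has conditional probability at most $2^{1-g/2}$. By Lemma 2(a), a hit with $G_k\le-r$ has conditional probability at most $2^{1-r}$. Therefore, for large $g$,
$$\mathbb E\big[\mathbf 1\{\text{hit}\}\,2^{-20G_k/R}\,\big|\,\text{past}\big]\le2^{-10}+2^{21-g/2}+\sum_{i\ge1}2^{20(i+1)+1-iR}\le2^{-9}.$$
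Multiply over the phases and apply Markov's inequality. Except with probability $2^{-4s}$, correct decoding implies
$$\sum_kG_k>sR/4.\tag{D.2}$$

Next, fix a complete transcript $\pi$ and $0\le\sigma_1\le\dots\le\sigma_s\le|\pi|$. As a function of the source string, $\prod_k\mu^{(k)}$ is a product of conditional probabilities, with $0/0=0$, and sums to at most one. So at most a fraction $2^{-|\pi|-r}$ of all strings make it exceed $2^{-n'+|\pi|+r}$. Complete transcripts form a prefix set, and $X$ is uniform. By Kraft's inequality and a union bound over $(\sigma_k)$, except with probability $2^{-4s}$, correct decoding implies
$$\log\prod_k\mu^{(k)}\le-n'+N+\log\binom{3n+s}s+4s=-n'+N+O(s\log g).\tag{D.3}$$

Finally, for fixed $\omega$, the forward bit strings of the correctly decoded $x$ are distinct and form a prefix set. Since $P(x,\omega)=P_0(\omega)2^{-\ell'(x)}$, Kraft's inequality shows that, except with probability $2^{-4s}$, correct decoding implies
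$$N_f\ge\ell'(X)-4s.\tag{D.4}$$

By concavity and (D.1), $\sum_k\log q_k\le s\log B+O(s\log g)$. Combining (D.1)–(D.3) gives
$$N-\ell'(X)+N_b>sR/4-3s\log B-O(s\log g).$$
By (D.4), $N_b\le N-\ell'(X)+4s$. Our choice of $g$ now gives $N>\ell'(X)+sR/16$. Thus the event
$$\mathcal E=\{\hat X=X,\ N\le\ell'(X)+sR/16\}$$
satisfies $P(\mathcal E)\le3\cdot2^{-4s}$.

**Passing to the source $Q_\omega$.** Let $P^*$ be the law under which $\omega$ is null and $X\sim Q_\omega$. Let $\mathbf V$ be the product of $V_u$ over the $sg$ proper ancestors of $X$. Then
$$dP/dP^*=\mathbf V,\qquad\ell_{Q_\omega}(X)=\ell'(X)+\log\mathbf V.$$
Under $P^*$, the factors of $\mathbf V$ are independent, since reaching $u$ does not involve the labels of its children. Each is at least $1/g$, and has mean one and variance at most $2^{g^2-L}=2^{-g^2}$. Hence
$$\mathbb E^*[1/V_u]=1+\mathbb E^*[(1-V_u)^2/V_u]\le1+g2^{-g^2},$$
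and $\mathbb E^*[1/\mathbf V]\le2^s$. By the Cauchy–Schwarz and Markov inequalities,
$$P^*(\mathcal E)\le\sqrt{P(\mathcal E)\,\mathbb E^*[1/\mathbf V]}\le\sqrt3\cdot2^{-3s/2},\qquad P^*\{\log\mathbf V>4s\}\le2^{-4s}.$$
It follows that
$$P^*\{\hat X=X,\ N\le\ell_{Q_\omega}(X)+sR/32\}\le2^{-s}.\tag{D.5}$$
Average over the randomness of the scheme, and then fix an $\omega$ for which this bound holds. Since $sR=\Omega(n/g)$ and $s=\Omega(n/g^3)$, the theorem follows. ∎

**Remark 1.** Giving the encoder black-box access to the code does not help. Let $Y^n$ be uniform over an alphabet of 16 letters, give each $y^n$ an independent labeling, and draw $X$ from the model of $Y^n$. Allow each terminal $Bn$ queries to the models of any $y^n$.

Consider answering the encoder's queries at the true $Y^n$ from an independent labeling. Then (D.5) applies, with $Y^n$ and the encoder's labelings regarded as shared randomness. Given $X$, the coins, and those labelings, $Y^n$ is uniform. Over all transcripts of at most $3n$ bits, the encoder can query at most $2^{3n+1}Bn$ values of $y^n$. So the replacement matters with probability at most $2Bn2^{-n}$, and Theorem 2 holds for some code with side information after this term is added to its bound.

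# Appendix E
## Proof of Theorem 3

Put
$$L=\Big\lceil\frac4\gamma\log(100nTF)\Big\rceil,\qquad s=\lfloor n/L\rfloor,\qquad\theta=\frac{8\ln(20F)}{\gamma s}.$$
For large $K_1$, we have $\theta\le1$ and $sL\ge(1-\gamma/4)n$. The source consists of $s$ words of $L$ bits, followed by zeros.

Let $f$ be a uniformly random map from strings of words to words. Each index $i$ is independently *free* with probability $\theta$. The word $X_i$ is uniform if $i$ is free, and equals $f(X_{<i})$ otherwise. For every $f$, this defines a sequential model of entropy at most
$$s\big(\mathrm H(\theta)+\theta L\big)=O(s\theta L),$$
where $\mathrm H(\theta)$ is the binary entropy. This is at most $H_0$ for large $K_1$.

The same joint law arises as follows. Draw a uniform $X$, the free indices, and a uniform map $f'$ independently. Obtain $f$ from $f'$ by setting $f(X_{<i})=X_i$ for each non-free $i$.

Fix the randomness of the scheme and one feedback pattern. Let $M$ be the string sent by the encoder in response to this pattern, cut off at $(1-\gamma)n$ bits. It is a function of $X$. Run the decoder on the resulting transcript, with at most $T$ queries. It suffices to show that it outputs $X$ with probability at most $1/(10F)$.

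Let $p_i=\Pr(X_i|X_{<i},M)$. Since $M$ takes fewer than $2^{(1-\gamma)n+1}$ values, except with probability $2^{1-\gamma n/4}$ we have
$$\prod_ip_i=\frac{2^{-sL}}{\Pr(M)}\le2^{-\gamma n/2}.$$
Except with probability $s2^{-L}$, every $p_i$ is at least $2^{-2L}$. Call $i$ *deficient* if $p_i\le2^{-\gamma L/4}$. When both of these bounds hold, at least $\gamma s/8$ indices are deficient. The free indices are independent of $X$, so they then miss all deficient indices with probability at most $e^{-\theta\gamma s/8}=1/(20F)$.

Now condition on a set of free indices containing $i$, and on $X_{<i}$, $M$, and $f'$. Until a query extends $X_{\le i}$, the answers are those given by $f'$ modified only at the prefixes $X_{<k}$ with $k<i$. This map is determined by the conditioning. Running the decoder on it produces at most $T+1$ proposals for the $i$-th word, counting the output. Correct decoding requires $X_i$ to be among them. The conditional law of $X_i$ is still $\Pr(\cdot|X_{<i},M)$. Hence the probability that $i$ is free and deficient and decoding is correct is at most $(T+1)2^{-\gamma L/4}$.

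Altogether, the success probability for this pattern is at most
$$2^{1-\gamma n/4}+s2^{-L}+\frac1{20F}+s(T+1)2^{-\gamma L/4}\le\frac1{10F}.$$
Sum over the patterns, average over the randomness, and fix a suitable $f$. ∎

# References

[1] J. Meng and E.-H. Yang, "Interactive encoding and decoding based on binary LDPC codes with syndrome accumulation," arXiv preprint, Jan. 2012.

[2] E.-H. Yang and D.-K. He, "Interactive encoding and decoding for one way learning: Near lossless recovery with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 56, no. 4, pp. 1808–1824, 2010.

[3] J. Meng, E.-H. Yang, and D.-K. He, "Linear interactive encoding and decoding for lossless source coding with decoder only side information," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, pp. 5281–5297, 2011.

[4] M. Feder and N. Shulman, "Source broadcasting with unknown amount of receiver side information," in *Proc. IEEE Inf. Theory Workshop*, 2002.

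[5] S. C. Draper, "Universal incremental Slepian-Wolf coding," in *Proc. Allerton Conf.*, 2004.

[6] M. Braverman and A. Rao, "Information equals amortized communication," in *Proc. FOCS*, 2011, pp. 748–757.

[7] A. Kozachinskiy, "On Slepian–Wolf theorem with interaction," arXiv:1506.00617, 2015.

[8] N. Merhav, "Universal Slepian-Wolf coding for individual sequences," arXiv preprint, 2024.

[9] B. Bauwens and M. Zimand, "Universal almost optimal compression and Slepian-Wolf coding in probabilistic polynomial time," *J. ACM*, vol. 70, no. 2, 2023.

[10] E. Arıkan, "Source polarization," in *Proc. ISIT*, 2010.

[11] V. Guruswami, P. Nakkiran, and M. Sudan, "Algorithmic polarization for hidden Markov models," in *Proc. ITCS*, 2019.

[12] B. Haeupler, "Optimal document exchange and new codes for insertions and deletions," in *Proc. FOCS*, 2019; arXiv:1804.03604.

[13] H. Palaiyanur and A. Sahai, "Sequential decoding for lossless streaming source coding with side information," arXiv:cs/0703120, 2007.

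[14] I. M. Jacobs and E. R. Berlekamp, "A lower bound to the distribution of computation for sequential decoding," *IEEE Trans. Inf. Theory*, vol. 13, no. 2, pp. 167–174, 1967.

[15] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, no. 1, pp. 99–105, 1996.

[16] G. D. Forney, *Concatenated Codes*. MIT Press, 1966.

[17] U. Irmak, S. Mihaylov, and T. Suel, "Improved single-round protocols for remote file synchronization," in *Proc. INFOCOM*, 2005.

[18] L. J. Schulman, "Communication on noisy channels: A coding theorem for computation," in *Proc. FOCS*, 1992.

[19] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, vol. 23, no. 5, pp. 1001–1018, 1994.

[20] G. Kol and R. Raz, "Interactive channel capacity," in *Proc. STOC*, 2013.

[21] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, no. 3, pp. 763–803, 1998.

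[22] M. Arenas, L. A. Croquevielle, R. Jayaram, and C. Riveros, "#NFA admits an FPRAS: Efficient enumeration, counting, and uniform generation for logspace classes," *J. ACM*, vol. 68, no. 6, 2021.

[23] M. Samoilenko, "How far does a hash-only sender go? A pre-registered map of sender memory versus bits for short text messages," arXiv:2611.09848, 2026.
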